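# How Much Can Value Weighting Save? Minimax Exponents for Value-Directed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-directed exploration bounds the regret of model-based reinforcement learning by $\widetilde O(\sqrt{N\Gamma_N\Gamma_N^\star}+\Gamma_N^2)$, where $\Gamma_N$ is the information gain and $\Gamma_N^\star$ is its value-weighted version. We study how far this can be improved in the worst case over kernels, with Gaussian noise, known rewards, countably many actions, and fixed horizon and state dimension. Suppose the gains grow at most like $n^\gamma$ and $n^\alpha\log(2n)$, with $0\le\alpha<\gamma<1$. We prove a lower bound of order $N^p$, where
$$p=\max\left\{\frac{1+2\gamma+\alpha}{2+2\gamma},\ \frac{1+\alpha}{2+\alpha-\gamma}\right\}.$$
We match it up to logarithms when $\alpha\ge2\gamma-1$, which includes every case in which the existing bound is sublinear. For two-step problems with a scalar state and a fixed start, we match it for all known $(\gamma,\alpha)$, so their minimax rate has a phase transition. If the gains are constrained only at the final episode, the existing leading term is optimal up to logarithms, and the power two in the correction cannot be lowered.

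## 1 Introduction

An agent that learns a dynamics model need not learn all of it equally well, since errors matter only when they change future value. The paper *Value-Directed Exploration for Efficient Model-Based Reinforcement Learning* (Anonymous, 2027; henceforth VDO) makes this quantitative by weighting posterior uncertainty with the gradient of the optimal value.

The unweighted gain still enters its regret bound twice: through the calibration of confidence intervals, and through a quadratic correction. VDO shows that it cannot simply be deleted from the calibration. Its example has $\Gamma_N\asymp N^{1/4}$, logarithmic $\Gamma_N^\star$, and regret $\Omega(N^{3/5})$. Its upper bound there is $N^{5/8}$, and it leaves the optimality of the calibration factor open. Once $\Gamma_N\ge\sqrt N$, the upper bound is vacuous however small $\Gamma_N^\star$ is.

We show that two different obstacles limit the benefit of value weighting. One is a small slope of the value shared by many actions. The other is curvature: a single hidden action can have a large slope while contributing almost nothing to $\Gamma_N^\star$.

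**Contributions.** In the setting of Section 3, we prove a lower bound for every pair of growth exponents $0\le\alpha<\gamma<1$ (Theorem 5.1). Optimistic planning with stronger regularization attains it when $\alpha\ge2\gamma-1$ (Theorem 5.2). A different algorithm, which knows the growth bounds, attains it throughout for scalar two-step problems with a fixed start (Theorem 5.3). Its analysis shows that a bound on $\Gamma^\star$ limits the metric entropy of the actions that can hide a large slope. Finally, without growth conditions, both terms of the VDO bound are essentially necessary (Theorem 5.4).

## 2 Related Works

**Lower bounds and calibration.** The closest result is Theorem H.1 of VDO, whose cosine reward and orthogonal feature blocks we reuse. Lattimore (2023) and Hu & Simchi-Levi (2026) bound confidence widths from below, which does not bound the regret of arbitrary learners. Ma & Scarlett (2026) prove an $\widetilde\Omega(\sqrt{N\Gamma_N})$ regret bound for kernel bandits with nonconstant continuous kernels on compact domains. These three works do not involve value weights.

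**Nonlinear bandits.** Abeille et al. (2021) prove slope-dependent lower bounds for logistic bandits, and Metelli et al. (2025) use a weighted gain for generalized kernel bandits. Dong et al. (2019) hide one good action in a spherical packing, as we do, and also use Turán's theorem. In these models the learner observes the output of the nonlinearity. Here it observes the input, so even value-irrelevant observations are informative.

**Tools.** Theorem 5.2 combines the regularization idea of Whitehouse et al. (2023) with the Taylor analysis of VDO. Maximum-variance designs with elimination follow Li & Scarlett (2022). For bounds on information gain through low-rank approximation, see Janz et al. (2026). Gaussian priors were used for linear bandit lower bounds by Rusmevichientong & Tsitsiklis (2010). Lemma D.1 extends the entrywise-power argument of Alon (2009) for perturbed identity matrices to features of infinite rank.

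## 3 Problem Setting

States lie in $\mathbb R^{d_{\mathcal S}}$, the action set is countable, and $\mathcal Z$ is the set of state–action pairs. An episode has $T$ stages, with
$$s_{t+1}=f(s_t,a_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I)\ \text{independently}.$$
The reward $r:\mathcal Z\to[0,1]$ is known and measurable. The regret $R_N$ sums, over $N$ episodes, the optimal expected return minus that of the chosen policy. Learners may randomize and know $N$. A problem is *scalar two-step* if $d_{\mathcal S}=1$, $T=2$, and $s_0$ is fixed.

The kernel is $k(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is a known measurable map into the unit ball of $\ell_2$. For $Z\subseteq\mathcal Z$, define
$$I_n(Z)=\sup_{z_1,\dots,z_n\in Z}\tfrac12\log\det\Big(I+\sum_i\phi(z_i)\phi(z_i)^\top\Big),\qquad \Gamma_n=I_{nT}(\mathcal Z).$$
Write $\overline V(y)=\mathbb E V(y+\epsilon_0)$, and let $V_t^\star$ be the optimal value under $f$. The weights and weighted gain of VDO are
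$$w_{t,j}(z)=|\partial_j\overline V^\star_{t+1}(f(z))|,\qquad
\Gamma_n^\star(f)=\sup\tfrac12\sum_{i\le n}\sum_{t,j}\log\big(1+w_{t,j}(z_{i,t})^2\sigma_{i-1}^2(z_{i,t})\big).$$
The supremum is over all input arrays $(z_{i,t})$, and $\sigma_{i-1}^2$ is the Gaussian process posterior variance after $i-1$ episodes.

### 3.1 Assumptions

**Assumption 3.1 (Growth).** *Fix $0\le\alpha<\gamma<1$ and $B,C_0\ge1$. The kernel satisfies $\Gamma_n\le C_0n^\gamma$ for all $n$, and the dynamics belong to*
$$\mathcal F=\{f:\ \max_j\|f_j\|_k\le B,\quad \Gamma_n^\star(f)\le C_0n^\alpha\log(2n)\ \text{for all }n\}.$$

Constants $c,C>0$ may depend on $T,d_{\mathcal S},B,C_0,\alpha,\gamma$ and the reward. The notation $\widetilde O$ also hides powers of logarithms.

### 3.2 Background

With standard calibration, Theorem 5.1 of VDO gives
$$R_N=\widetilde O\big(\sqrt{N\Gamma_N\Gamma_N^\star}+\Gamma_N^2\big)\tag{1}$$
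with high probability. Under Assumption 3.1, its exponent is $\max\{(1+\gamma+\alpha)/2,\,2\gamma\}$. We compare it with
$$p_1=1-\frac{1-\alpha}{2(1+\gamma)},\qquad p_2=1-\frac{1-\gamma}{2+\alpha-\gamma},\qquad p=\max\{p_1,p_2\}.$$
One has $p=p_1$ exactly when $\alpha\ge2\gamma-1$.

## 4 Hiding a Value-Relevant Action

This section explains the exponents informally. The growth condition permits a feature block of dimension $d=M^\gamma$ and length $\varepsilon=\sqrt{d/M}$. Place $e^\ell$ nearly orthogonal actions in it, with $\ell\lesssim d$, and let one of them raise the next state by $\varepsilon$. Finding that action takes about $N=\ell M$ episodes.

The same dynamics move the other actions by up to $\sqrt{\ell/M}$. Near a quadratic minimum of the value, displacement creates a proportional slope. The weighted gain allows a slope of at most $y=M^{(\alpha-\gamma)/2}$ across the block. Hence the largest admissible choice is
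$$\ell\asymp\min\{M^\gamma,\ M^{1+\alpha-\gamma}\}.\tag{2}$$
After shifting the whole block by $y$, each episode that misses the hidden action loses about $\varepsilon y+\varepsilon^2$. These two terms give $p_1$ and $p_2$.

For the converse, we show that essentially no more actions can be hidden than (2) allows. A union bound over those actions then replaces the usual calibration. In this sense calibration can depend on the weighted gain, although not through the substitution that VDO rules out.

## 5 Theoretical Results

**Theorem 5.1 (Lower bound).** *Let $0\le\alpha<\gamma<1$, $T\ge2$ and $d_{\mathcal S}\ge1$. There are a fixed kernel, reward and initial state satisfying Assumption 3.1, with $B=10$ and some $C_0$, such that every learner has*
$$\sup_{f\in\mathcal F}\mathbb E R_N\ge cN^p\qquad\text{for all large }N.$$

**Theorem 5.2 (General upper bound).** *Under Assumption 3.1, for any fixed $T$, $d_{\mathcal S}$ and initial distribution, an optimistic planner that does not know $\alpha$ achieves*
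$$\sup_{f\in\mathcal F}\mathbb E R_N=\widetilde O\big(N^{p_1}+N^{2\gamma/(1+\gamma)}\big).$$
*This is $\widetilde O(N^p)$ when $\alpha\ge2\gamma-1$.*

**Theorem 5.3 (Both phases).** *For every scalar two-step problem satisfying Assumption 3.1, a learner that knows $\mathcal F$ achieves $\sup_{f\in\mathcal F}\mathbb E R_N=\widetilde O(N^p)$.*

For logarithmic weighted gain ($\alpha=0$), the exponents compare as follows.

| $\gamma$ | VDO bound (1) | Lower bound | General upper bound | Scalar two-step upper bound |
|---|---|---|---|---|
| $1/4$ | $5/8$ | $3/5$ (also in VDO) | $3/5$ | $3/5$ |
| $1/2$ | vacuous | $2/3$ | $2/3$ | $2/3$ |
| $3/4$ | vacuous | $4/5$ | $6/7$ | $4/5$ |

These improvements use the gains at sample sizes below $N$. Such information is necessary.

**Theorem 5.4 (No growth condition).** *For every $\kappa>0$ there are a reward and constants $c,C$ with the following property. Let $N\ge2$ and $d$ be integers with $C\log N\le d\le N$, and let $1\le G\le d$. There is a scalar two-step problem with $\Gamma_N\le Cd\log N$ in which, for every learner, some $f$ with $\|f\|_k\le10$ and $\Gamma_N^\star(f)\le CG\log N$ gives*
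$$\mathbb E R_N\ge\begin{cases}c\sqrt{NdG},&\text{if }\sqrt{NdG}\ge d^2,\\ c\min\{N,d^{2-\kappa}\},&\text{otherwise.}\end{cases}$$

Appendix B proves Theorems 5.1 and 5.4. Appendices C and D prove Theorems 5.2 and 5.3.

## 6 Conclusion

The VDO bound is essentially optimal as a function of $N$, $\Gamma_N$ and $\Gamma_N^\star$. Under polynomial growth it can be improved by a power of $N$, and we have found the optimal power wherever it was sublinear.

One gap remains. For $\alpha<2\gamma-1$ and problems that are not scalar two-step, we only place the exponent between $p_2$ and $2\gamma/(1+\gamma)$, which differ by less than $0.06$. Our algorithms are not claimed to be efficient. The hard kernels are specially constructed, and particular families such as Matérn kernels may allow better rates.

## A Technical Results

Let $H(Z,\tau)$ be the logarithm of the largest size of a subset of $Z$ whose features are pairwise at least $\tau$ apart. We use the identity $\log\det(I+\sum_i\phi(z_i)\phi(z_i)^\top)=\sum_i\log(1+v_i)$, where $v_i\le1$ are the sequential posterior variances. In particular, $\sum_iv_i\le4I_n(Z)$ for $n$ inputs in $Z$.

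**Lemma A.1 (Approximation and estimation).** *Suppose $I_n(Z)\le n\tau^2$ with $0<\tau\le1$.*

*(a) The set $\phi(Z)$ lies within $4\sqrt{I_n(Z)/n}$ of a subspace of dimension at most $3I_n(Z)$.*

*(b) $H(Z,10\tau)\le3I_n(Z)\log(2/\tau)$.*

*(c) With probability $1-\delta$, a function of norm at most $B$ can be estimated uniformly on $Z$ to within $17B\tau$, using $n\lceil H(Z,10\tau)+\log(2/\delta)\rceil$ noisy evaluations in $Z$.*

*Proof.* Choose $z_1,\dots,z_n$ greedily, each with at least half the current supremum of the variance on $Z$. Put $W=I+\sum_i\phi(z_i)\phi(z_i)^\top$. Variances decrease, so
$$\|\phi(z)\|_{W^{-1}}^2\le\frac2n\sum_iv_i\le\frac{8I_n(Z)}n\qquad(z\in Z).$$
At most $2I_n(Z)/\log2$ eigenvalues of $W$ are at least 2. The squared distance from $\phi(z)$ to the span of their eigenvectors is at most $2\|\phi(z)\|^2_{W^{-1}}$. This proves (a).

A $10\tau$-separated set projects to a $2\tau$-separated subset of the unit ball of that span. Comparing volumes proves (b).

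For (c), average $m=\lceil H(Z,10\tau)+\log(2/\delta)\rceil$ evaluations at each $z_i$ and apply ridge regression with unit penalty. At each point of $Z$, the bias is at most $\sqrt8B\tau$ and the Gaussian error has variance at most $8\tau^2/m$. With probability $1-\delta$, that error is at most $4\tau$ throughout a maximal $10\tau$-separated set. Extending the estimate by nearest neighbors adds at most $10B\tau$. □

**Lemma A.2 (Sensitive sets have small gain).** *If $w_{t,j}\ge w_0$ on $Z$, where $0<w_0\le1$, then $I_n(Z)\le Tw_0^{-2}\Gamma_n^\star(f)$.*

*Proof.* Take $z_1,\dots,z_n\in Z$ with sequential variances $v_i$. Use the array that repeats $z_i$ throughout episode $i$. Then $\sigma_{i-1}^2(z_i)\ge v_i/T$. Concavity gives $\log(1+w_0^2v_i/T)\ge(w_0^2/T)\log(1+v_i)$. Sum over $i$. □

## B Lower Bounds

### B.1 A hidden codeword

**Lemma B.1.** *There is an absolute constant $C_1$ such that the following holds. Let $n,d\ge2$, $C_1\log(nd)\le\ell\le d$, and $n\varepsilon^2\le\ell d/8$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^d$, depending only on $(d,\ell)$, with this property. Suppose a learner makes $n$ adaptive queries $i$, each returning $\varepsilon\langle\theta,u_i\rangle+\mathcal N(0,1)$, where $u_0=0$ is also allowed. Then there are $v\ge1$ and $\|\theta\|\le9$ such that*
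$$|\langle\theta,u_i\rangle-\mathbf 1\{i=v\}|\le\rho:=22\sqrt{\ell/d}\qquad\text{for all }i,\tag{3}$$
*and the learner queries $v$ with probability at most $1/2$.*

**Proof idea.** We add Gaussian noise to the hidden vector, small enough to preserve (3). This noise caps what can be learned about the codeword by measuring any one direction repeatedly.

*Proof.* **The code.** Take $K=\lceil e^{6\ell}\rceil$ independent uniform vectors $\xi_i\in\{-1,1\}^d$ and put $u_i=\xi_i/\sqrt d$. By Hoeffding's inequality, all distinct pairs satisfy $|\langle u_i,u_j\rangle|\le6\sqrt{\ell/d}$, except with probability $K^2e^{-18\ell}$.

Suppose $0\preceq S\preceq I$ and $\operatorname{tr}S\le2\ell$. With $\chi$ standard Gaussian,
$$\mathbb Ee^{\xi^\top S\xi/4}=\mathbb Ee^{\langle(S/2)^{1/2}\chi,\xi\rangle}\le\mathbb Ee^{\chi^\top S\chi/4}=\det(I-S/2)^{-1/2}\le e^\ell.$$
Thus $\mathbb P(\xi^\top S\xi>16\ell)\le e^{-3\ell}$. These events are halfspaces in $\xi\xi^\top$, so they form a class of VC dimension at most $d^2+1$. For a class of VC dimension $D$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{D/K}$ (Vershynin, 2018, Theorem 8.3.23). We can therefore fix a code that satisfies the pairwise bound and
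$$\frac1K\#\{v:\xi_v^\top S\xi_v>16\ell\}\le Cde^{-3\ell}\qquad\text{for all such }S.\tag{4}$$

**The likelihood ratio.** Write $\theta=4g/\sqrt d$. Let $P_0$ be the law of the experiment with $g\sim\mathcal N(0,I)$, and $P_v$ the law with $g\sim\mathcal N(\xi_v/4,I)$. If query $m$ is $i_m$, put
$$b_m=\frac{4\varepsilon u_{i_m}}{\sqrt d},\qquad\Sigma_m=\Big(I+\sum_{j\le m}b_jb_j^\top\Big)^{-1},\qquad S_m=I-\Sigma_m.$$
The matrices $S_m$ increase, lie between $0$ and $I$, and have trace at most $16n\varepsilon^2/d\le2\ell$.

On a common history, both posteriors of $g$ have covariance $\Sigma_m$, and their means differ by $\Sigma_m\xi_v/4$. The two predictive laws of observation $m$ are therefore Gaussians with equal variance. By the Sherman–Morrison formula, their squared standardized mean difference is
$$\frac{(b_m^\top\Sigma_{m-1}\xi_v)^2}{16(1+b_m^\top\Sigma_{m-1}b_m)}=\frac{\xi_v^\top(S_m-S_{m-1})\xi_v}{16}.$$
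Let $L_m$ be the likelihood ratio of $P_v$ to $P_0$ on the observed history. It follows that $L_m^2\exp(-\xi_v^\top S_m\xi_v/16)$ is a $P_0$-martingale of mean one.

**Stopping.** Let $m_v$ be the first $m<n$ for which $i_{m+1}=v$ or $\xi_v^\top S_{m+1}\xi_v>16\ell$, and put $m_v=n$ if there is none. This is a stopping time once the next query is included in the filtration. Hence $\mathbb E_0L_{m_v}^2\le e^\ell$, and Cauchy–Schwarz gives
$$P_v(m_v<n)^2\le e^\ell P_0(m_v<n).$$
By (4), the average of $P_0(m_v<n)$ over $v$ is at most $n/K+Cde^{-3\ell}$. For large $C_1$, some $v$ is therefore queried with $P_v$-probability at most $1/4$.

Under $P_v$, we have $\theta=u_v+4\chi/\sqrt d$. With probability at least $3/4$, both $\|\chi\|\le2\sqrt d$ and $\max_i|\langle\chi,u_i\rangle|\le4\sqrt\ell$ hold. These imply $\|\theta\|\le9$ and (3). For some such $\theta$, the probability of querying $v$ is at most $1/3$. □

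### B.2 Embedding the code in a control problem

A *block* with parameters $(d,\ell,\varepsilon,y)$ has actions $1,\dots,K$ with state-independent features $(y,\varepsilon u_i)$. The coefficient vector $(1,\theta)$ has norm at most 10 and gives next-state means $y+\varepsilon\langle\theta,u_i\rangle$ in the first coordinate. All other coordinates have zero dynamics. Different blocks use orthogonal features, and only one block has nonzero coefficients.

Episodes start at zero. The reward depends only on the first state coordinate, and its smoothing $U$ will satisfy $U'(0)=0$. Since the dynamics ignore the state, $V_t^\star$ is the reward plus a constant for $t<T$. So every nonzero weight equals $|U'(f_1(z))|\le1$, and actions in inactive blocks have weight zero.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Together with the trace bound, this gives
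$$2I_n(\text{block})\le\log(1+ny^2)+d\log(1+n\varepsilon^2/d).\tag{5}$$
Suppose all actions other than $v$ have weight at most $w_0$. Treat each stage separately, and within it treat $v$ and the rest of the block separately. Discarding observations only increases variances, so
$$\Gamma_n^\star(f)\le T\big[2w_0^2I_n(\text{block})+\log(1+n)\big].\tag{6}$$

Finally, $N$ episodes amount to $n=NT$ queries in Lemma B.1, with inactive blocks corresponding to $u_0$. If every other action loses at least $\Delta$ relative to $v$, the lemma gives $\mathbb ER_N\ge N\Delta/2$.

### B.3 Proof of Theorem 5.1

Use the reward $(1-\cos s)/2$. Then $U'(u)=e^{-1/2}\sin(u)/2\asymp u$ on $[0,1]$. Include one block for each sufficiently large power of two $M$, with
$$d=\lceil M^\gamma\rceil,\quad\varepsilon^2=d/M,\quad y^2=M^{\alpha-\gamma},\quad\ell=10^{-4}\min\{M^\gamma,M^{1+\alpha-\gamma}\}.$$
Then $\rho\varepsilon\le\min\{\varepsilon,y\}/4$, and all feature norms and means are at most one.

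**The gains.** Summing (5) over dyadic $M$ gives $\Gamma_n=O(\log^2(2n)+n^\gamma)=O(n^\gamma)$. In (6) we can take $w_0=y$, so
$$\Gamma_n^\star(f)\le C\log(2n)+CM^\alpha\log(1+n/M)\le Cn^\alpha\log(2n).$$
The last step follows by treating $n\ge M$ and $n<M$ separately. Its constant does not depend on $M$.

**The regret.** Activate the smallest block with $\ell M\ge8NT$. Then $N\asymp\ell M$, and Lemma B.1 applies for large $N$. The hidden action has mean at least $y+3\varepsilon/4$, and all others have mean in $[0,y+\varepsilon/4]$. Thus $\Delta\ge c\varepsilon(y+\varepsilon)$.

If $\alpha\ge2\gamma-1$, then $N\asymp M^{1+\gamma}$ and $\varepsilon y\asymp M^{-(1-\alpha)/2}\asymp N^{p_1-1}$. Otherwise, $N\asymp M^{2+\alpha-\gamma}$ and $\varepsilon^2\asymp M^{-(1-\gamma)}\asymp N^{p_2-1}$. □

### B.4 Proof of Theorem 5.4

Choose an even $q\ge4$ with $1/(q-1)\le\kappa$. Gaussian smoothing is invertible on trigonometric polynomials. So some reward with values in $[0,1]$ has smoothing $U(u)=\frac12+c_q\sin^qu$, with $c_q>0$. Use a single block. Equation (5) gives $\Gamma_N\le Cd\log N$.

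If $NG\ge d^3$, take
$$\ell=10^{-4}d,\qquad\varepsilon=\frac d{400\sqrt N},\qquad y=\tfrac12(G/d)^{1/(2q-2)}.$$
Lemma B.1 applies with $n=2N$, and $\varepsilon\le y$. Equation (6) holds with $w_0=C\sqrt{G/d}$. The gap is at least $c\varepsilon y^{q-1}\ge c'\sqrt{dG/N}$, as required.

Otherwise, take $\ell=10^{-4}d^{1-1/(q-1)}$, $\varepsilon=1/2$ and $y=0$. Now $w_0\le C\rho^{q-1}\le Cd^{-1/2}$, so $\Gamma_N^\star\le C\log N$. The hidden mean lies in $[3/8,5/8]$ and all others lie in $[-1/8,1/8]$, so the gap is at least a constant. Apply Lemma B.1 to the first $\min\{N,\lfloor\ell d/4\rfloor\}$ episodes. □

## C Optimism with Stronger Regularization

We prove Theorem 5.2. Set $M=\lceil N^{1/(1+\gamma)}\rceil$ and $\lambda=M^\gamma$, so that $N\le\lambda M$.

**Confidence widths.** For at most $NT$ inputs in a set $Z$, split the determinant along the subspace given by Lemma A.1(a) with $n=M$. This gives
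$$\log\det\Big(I+\lambda^{-1}\sum\phi\phi^\top\Big)\le\big(3\log(1+NT)+16T\big)I_M(Z).\tag{7}$$
Let $W_n$ be this operator for the data before episode $n$, and let $\mu_n$ be the ridge estimate with penalty $\lambda$. The self-normalized inequality (Abbasi-Yadkori, 2013; Whitehouse et al., 2023, Theorem 1) implies that, for each $j$, with probability $1-\delta$ and for all $n,z$,
$$|f_j(z)-\mu_{n,j}(z)|\le\Big(B+\sqrt{\big(\log\det W_n+2\log(1/\delta)\big)/\lambda}\Big)\|\phi(z)\|_{W_n^{-1}}.$$
By (7), with probability $1-1/N$,
$$\|f(z)-\mu_n(z)\|\le u_n(z):=C\sqrt{\log(2N)}\,\|\phi(z)\|_{W_n^{-1}}.\tag{8}$$

Fix a stage $t$ and retain only its inputs in $Z$. The sequential determinant identity and (7) give, on every history,
$$\sum_{n:\,z_{n,t}\in Z}u_n(z_{n,t})^2=\widetilde O(\lambda I_M(Z)).$$
Apply this to $\mathcal Z$, and then to the dyadic level sets of $w_{t,j}\le T$ using Lemma A.2. Weights below $1/N$ contribute $\widetilde O(1)$. We obtain
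$$\sum_nu_n(z_{n,t})^2=\widetilde O(M^{2\gamma}),\qquad\sum_n(w_{t,j}u_n)(z_{n,t})^2=\widetilde O(M^{\gamma+\alpha}).\tag{9}$$

**Planning.** In episode $n$, put $V_T=0$ and
$$V_t(s)=\sup_a\Big[r(s,a)+\max_{\|y-\mu_n(s,a)\|\le u_n(s,a)}\overline V_{t+1}(y)\Big].$$
The policy $\pi$ picks an action within $1/N$ of the supremum. When (8) holds for this episode, induction gives $V_t^\pi\le V_t^\star\le V_t\le T$.

For measurable $0\le D\le T$, differentiating the Gaussian density and applying Cauchy–Schwarz gives $\|\nabla\overline D\|\le(T\overline D)^{1/2}$ and $\|\nabla^2\overline D\|\le\sqrt2T$. Use the first bound for $D=V_{t+1}-V_{t+1}^\star$ and the second for $V_{t+1}$. For $\|y-f(z)\|\le2u_n(z)$, Taylor's theorem and Young's inequality yield
$$\overline V_{t+1}(y)-\overline V_{t+1}(f(z))\le2u_n(z)\sum_jw_{t,j}(z)+\overline D(f(z))+4Tu_n(z)^2.$$
Let $\delta_t=\mathbb E[(V_t-V_t^\pi)(s_t)]$, conditionally on earlier episodes. Since $D\le V_{t+1}-V_{t+1}^\pi$,
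$$\delta_t\le2\delta_{t+1}+\mathbb E\Big[2u_n\sum_jw_{t,j}+4Tu_n^2\Big]+\frac1N.$$
The episode's regret is at most $\delta_0$. Unroll the recursion, sum over episodes, and apply Cauchy–Schwarz with (9). Failure of (8) adds at most $T$. Hence
$$\mathbb ER_N=\widetilde O\big(\sqrt{NM^{\gamma+\alpha}}+M^{2\gamma}\big)=\widetilde O\big(N^{p_1}+N^{2\gamma/(1+\gamma)}\big).\qquad\square$$

## D Calibration from the Value-Weighted Gain

### D.1 Perturbed identities of infinite rank

**Lemma D.1.** *Fix $\zeta\in[0,1)$. Let $\Lambda\ge1$, $0<32\eta\le\tau\le1$ and $y_\circ\in\mathbb R$. Suppose $I_n(X)\le\Lambda n^\zeta\log(2n)$ for all $n$. If $a_1,\dots,a_K\in X$ and functions $g_1,\dots,g_K$ of norm at most $B$ satisfy*
$$|g_i(a_i)-y_\circ|\ge\tau,\qquad|g_j(a_i)-y_\circ|\le\eta\quad(i\ne j),$$
*then, hiding powers of $\log(\Lambda/\eta)$,*
$$\log K=\widetilde O\big(1+\eta^2(\Lambda/\tau^2)^{1/(1-\zeta)}\big).$$

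**Proof idea.** A high entrywise power makes the evaluation matrix nearly diagonal. Expanding that power across feature scales writes it as a low-rank matrix plus one of small trace norm. These two descriptions are incompatible for large $K$.

*Proof.* Rescale so that $B=1$. Put $b=2\zeta/(1-\zeta)$ and $L=\lceil\log_2(2/\eta)\rceil$. For $1\le l\le L$, apply Lemma A.1(a) with $n=\widetilde O((\Lambda4^l)^{1/(1-\zeta)})$ large enough that $16I_n(X)/n\le4^{-l}$. Summing the resulting subspaces gives $\{0\}=E_0\subseteq\dots\subseteq E_L$ such that $\phi(X)$ lies within $2^{-l}$ of $E_l$, and
$$d_l:=\dim E_l\le D2^{lb},\qquad D=\widetilde O(\Lambda^{1/(1-\zeta)}).$$
Let $\Pi_l$ project onto $E_l$. Define
$$\varrho=\frac\tau{32\eta},\qquad m=2+\Big\lceil\frac{2eLD(16L/\tau)^b}{\varrho^2}\Big\rceil,\qquad K'=\lceil2\varrho^{2m}\rceil.$$
Since $b+2=2/(1-\zeta)$, it suffices to prove $K<(K'+1)(5/\eta)^m$. Suppose otherwise.

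**Removing coarse scales.** Let $l_0$ be the largest index with $d_{l_0}\le m$. The unit ball of $E_{l_0}$ is covered by $(5/\eta)^m$ sets of diameter $\eta$. So $K'+1$ of the features have projections onto $E_{l_0}$ within $\eta$ of each other. Relabel them $0,\dots,K'$. For $1\le i,j\le K'$ and $l_0<l\le L$, set
$$A^{(l)}_{ij}=\big\langle g_j,(\Pi_l-\Pi_{l-1})(\phi(a_i)-\phi(a_0))\big\rangle,\qquad A=\sum_lA^{(l)}.$$
Then $A_{ij}$ is within $2\eta$ of $g_j(a_i)-g_j(a_0)$. Hence $|A_{ii}|\ge\tau/2$, and $|A_{ij}|\le4\eta$ for $i\ne j$. The matrix $A^{(l)}$ has rank at most $d_l$. Its entries are inner products of vectors with norms at most $1$ and $2^{2-l}$.

**Expanding the power.** The entrywise power $A^{\circ m}$ is a sum of at most $L^m$ terms $A^{(l_1)}\circ\dots\circ A^{(l_m)}$. Let $A_1$ collect those with $\prod_i2^{l_i}\ge(16L/\tau)^m$, and let $A_2$ collect the rest.

A $K'\times K'$ matrix of inner products between vectors of norms at most $1$ and $R$ has trace norm at most $K'R$. Taking tensor products, each term of $A_1$ has this form with $R=(\tau/4L)^m$. Thus
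$$\|A_1\|_{\mathrm{tr}}\le K'(\tau/4)^m.$$

Terms in which each level $l$ appears $m_l$ times coincide. For a term of $A_2$, using $d_l>m$, the rank is at most
$$\prod_l\binom{d_l+m_l-1}{m_l}\le\prod_l\frac{(2d_l)^{m_l}}{m_l!}\le\frac{[2D(16L/\tau)^b]^m}{\prod_lm_l!}.$$
The sum of $1/\prod_lm_l!$ over all multiplicities is at most $L^m/m!\le(eL/m)^m$. Therefore $\operatorname{rank}A_2\le\varrho^{2m}\le K'/2$.

**The contradiction.** Write $A^{\circ m}=A_{\rm diag}+A_{\rm off}$, and let $P$ project onto $\ker A_2$. Then $A_{\rm diag}P=(A_1-A_{\rm off})P$. Take trace norms, bounding that of $A_{\rm off}$ by $\sqrt{K'}$ times its Frobenius norm:
$$\frac{K'}2(\tau/2)^m\le K'(\tau/4)^m+K'^{3/2}(4\eta)^m.$$
Since $K'\le3\varrho^{2m}$, this gives $1/2\le2^{-m}+\sqrt3\,4^{-m}$, which is false for $m\ge2$. □

### D.2 Few actions can hide a slope

From now on the problem is scalar two-step, and we identify $a$ with $(s_0,a)$. The function $V_1^\star=\sup_ar(\cdot,a)$ is known, and its smoothing $U$ is real analytic. Under dynamics $g$, the first-stage weight is $|U'(g(a))|$.

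If $U$ is constant, nothing needs to be learned. Otherwise $U'$ has finitely many zeros in $[-B,B]$. There is $\tau_0\in(0,1]$ such that each such zero $y_\circ$ has an integer $q\ge2$ with
$$|U'(u)|\asymp|u-y_\circ|^{q-1}\qquad(|u-y_\circ|\le\tau_0).\tag{10}$$

**Proposition D.2 (Entropy bound).** *Fix such a zero and $\omega\in(0,1)$. For any action set $Y$ and $0<\tau\le\tau_0$, define*
$$\mathcal G=\{g\in\mathcal F:|g-y_\circ|\le\tau\text{ on }Y\},\qquad Z=\{a\in Y:|g(a)-y_\circ|>\tau/2\text{ for some }g\in\mathcal G\}.$$
*With $M=\tau^{-2/(1-\gamma)}$, uniformly in $Y$,*
$$H(Z,\omega\tau)=\widetilde O(h),\qquad h=M^{1-(\gamma-\alpha)/(q-1)}.$$

*Proof.* Put $\zeta=\gamma-(\gamma-\alpha)/(q-1)$ and $\eta_0=M^{(\zeta-\gamma)/2}$. Then $h=M^\zeta/\tau^2=\eta_0^2M\ge1$.

For $g\in\mathcal G$, let $X(g,\eta)=\{a\in Y:|g(a)-y_\circ|\ge\eta\}$. Lemma A.2 and (10) bound its gain by $C\eta^{-2(q-1)}n^\alpha\log(2n)$. Its gain is also at most $C_0n^\gamma$. A weighted geometric mean gives
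$$I_n(X(g,\eta))\le C\eta^{-2}n^\zeta\log(2n).\tag{11}$$
Let $P\subseteq Z$ be a finite $\omega\tau$-separated set. For each $a\in P$, choose $g_a\in\mathcal G$ with $|g_a(a)-y_\circ|>\tau/2$. Define
$$K(\eta)=1+\max_{g\in\mathcal G}|P\cap X(g,\eta)|.$$

**Large levels.** For $n=\lceil CM\rceil$ with $C$ large, every set has gain at most $n(\omega\tau/10)^2$. Lemma A.1(b) and (11) then give $\log K(\eta)=\widetilde O(h)$ for $\eta\ge\tau/128$. Lemma A.1(b) also gives $\log|P|=\widetilde O(M^\gamma)=\widetilde O(\tau^2M)$. This proves the claim if $\eta_0\ge\tau/128$, so assume $\eta_0<\tau/128$.

**Intermediate levels.** Let $\eta_0\le\eta<\tau/128$ and $g\in\mathcal G$. On $P\cap X(g,\eta)$, draw an arc from $a$ to $a'\ne a$ when $a'\in X(g_a,2\eta)$. All out-degrees are at most $K(2\eta)-1$. By Turán's theorem, some independent set contains at least a fraction $1/(2K(2\eta))$ of the vertices.

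Lemma D.1 applies to this independent set with height $\tau/2$, off-diagonal level $2\eta$, and $\Lambda=C\eta^{-2}$. Therefore
$$\log K(\eta)\le\log K(2\eta)+\widetilde O\big(1+\eta^2(\eta\tau)^{-2/(1-\zeta)}\big).$$
The quantity $\eta^2(\eta\tau)^{-2/(1-\zeta)}$ is nonincreasing in $\eta$ and equals $h$ at $\eta_0$. Summing over logarithmically many doublings gives $\log K(\eta_0)=\widetilde O(h)$.

**The whole set.** Apply the same graph argument to $P$, with arcs defined at level $\eta_0$. This time use $I_n(Y)\le C_0n^\gamma$ in Lemma D.1. We get
$$\log|P|\le\log K(\eta_0)+\widetilde O(1+\eta_0^2M)=\widetilde O(h).\qquad\square$$

### D.3 Uniform value estimation

**Proposition D.3.** *Let $f\in\mathcal F$ and $\Delta,\delta\in(0,1)$. For any action set $A$, one can estimate $U(f(a))$ uniformly on $A$ to within $\Delta$, with probability $1-\delta$, using $\widetilde O(\Delta^{-1/(1-p)})$ episodes whose first actions lie in $A$.*

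*Proof.* It suffices to achieve error $O(\Delta)$. We call Lemma A.1(c) $O(\log(2/\Delta))$ times, with fresh samples and an equal share of the failure probability for each call. We argue on the event that all calls succeed.

**Initial split.** Estimate $f$ on $A$ to within $\tau_0/4$, at cost $\widetilde O(1)$. Assign an action to a zero $y_\circ$ if its estimate lies within $\tau_0/2$ of that zero. Assigned actions satisfy $|f-y_\circ|\le\tau_0$. On the unassigned set, $|U'(f)|\ge c$.

**Sorting by slope.** Start with $\tau=\tau_0$ and the set $Y$ assigned to $y_\circ$. We maintain $|f-y_\circ|\le\tau$ on $Y$. While $\tau^q>\Delta$, form the set $Z$ of Proposition D.2 and estimate $f$ on it to within $\tau/8$. Remove from $Y$ the *shell*
$$\{a\in Z:|\widehat f(a)-y_\circ|>3\tau/8\}.$$
On the shell, $\tau/4\le|f-y_\circ|\le\tau$. Every remaining action has $|f-y_\circ|\le\tau/2$. For actions outside $Z$, this holds because $f\in\mathcal G$. Halve $\tau$ and repeat. When the loop ends, (10) shows that $U(y_\circ)$ is an $O(\Delta)$-accurate estimate on $Y$.

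By Lemma A.1(c) and Proposition D.2, each step costs $\widetilde O(Mh)$ episodes. Write $x=\gamma-\alpha$. Since $\tau>\Delta^{1/q}$, the exponent of $1/\Delta$ in this cost is at most
$$\frac{2\,(2-x/(q-1))}{q(1-\gamma)}\le\frac{2-x}{1-\gamma}=\frac1{1-p_2}.$$
The inequality is equivalent to $(q-2)\big(2-x\frac{q+1}{q-1}\big)\ge0$, which holds for integers $q\ge2$ and $x\le1$.

**Estimating on each piece.** Let $X$ be a shell and put $w_0=\tau^{q-1}$, or let $X$ be the unassigned set and put $w_0=1$. In either case $w_0\ge\Delta$ and $|U'(f)|\ge cw_0$ on $X$. Moreover, $f(X)$ lies in a known interval on which $|U'|\le Cw_0$. It is therefore enough to estimate $f$ to within $O(\Delta/w_0)$ and clip to that interval.

Lemma A.2 gives $I_n(X)\le n(\Delta/w_0)^2$ for some $n=\widetilde O(\Delta^{-2/(1-\alpha)})$. Since also $I_n(X)\le C_0n^\gamma$, parts (b) and (c) of Lemma A.1 bound the cost by $\widetilde O(n^{1+\gamma})=\widetilde O(\Delta^{-1/(1-p_1)})$. □

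### D.4 Proof of Theorem 5.3

At the second stage, choose an action whose reward is within $1/N$ of the supremum. The value of a first action is $Q(a)=r(s_0,a)+U(f(a))$.

Start with all actions active. In phase $i\ge1$, use Proposition D.3 to estimate $Q$ on the active set to within $\Delta_i=2^{-i}$, with $\delta=N^{-2}$. Keep the actions whose estimate is within $3\Delta_i$ of the supremum of the estimates. Run phases while $\Delta_i\ge N^{p-1}$, and then play any surviving action.

Suppose all estimates succeed. By induction, every action with gap at most $\Delta_i$ survives phase $i$, and every survivor has gap at most $5\Delta_i$. Phase $i$ therefore contributes regret $\widetilde O(\Delta_i^{1-1/(1-p)})$, and these contributions sum to $\widetilde O(N^p)$. The remaining episodes contribute $O(N\cdot N^{p-1})$. Failures and second-stage errors add $O(1)$ in expectation. □
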